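# The Price of the Local Shortcut: When Leave-One-Out Training Provably Learns Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous diffusion model can often recognize a token from its own noisy embedding. Leave-one-out (LOO) training removes this shortcut. We ask whether a better noise schedule or optimizer could achieve the same effect. We study sequences of $L$ binary tokens, learned from clipped, noisy gradients. The unrestricted predictor adds the local log-likelihood ratio to a contextual logit of size $O(\log L)$ with polynomially bounded Jacobian.

For causal networks, we prove an exponential separation between the two losses. We construct prompt-conditional data in which one token pair is embedded $\rho$ times farther apart than the others, where $1\le\rho\le\sqrt L$. A two-layer network trained with the LOO loss generates these data with vanishing total variation error after polynomially many examples. With the unrestricted loss, every causal architecture, optimizer and adaptive schedule needs $L^{2\rho^2-O(1)}$ examples for fixed $\rho$, and $e^{\Omega(L)}$ examples for $\rho=\sqrt L$. For fixed $\rho$, the exponent is optimal up to an additive constant.

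For bidirectional networks with shared parameters, suitably chosen unrestricted gradients estimate every population LOO gradient with polynomial overhead. A gap remains: on the parity task with equal embeddings and constant bounds on logits and Jacobians, the two losses need $\Theta(1)$ and $\Theta(L^2)$ examples.

## 1 Introduction

A diffusion model for discrete data must learn how tokens depend on one another. When tokens are corrupted in an embedding space, the training loss can be small long before this happens, because each noisy embedding already points to its own token. More noise weakens this local evidence, but it weakens the context too (Pynadath et al., 2026).

Wald (2026) proposes to train each position without its own input and to restore the local likelihood only during sampling. With the LOO posterior $q_{i,t}$ and the local log-likelihood ratio $\ell_{i,t}$, the full posterior of a binary token satisfies

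$$
\operatorname{logit}p_{i,t}(1\mid x)=\ell_{i,t}(x_i)+\operatorname{logit}q_{i,t}(1\mid x_{-i}).
$$

That work shows how to sample correctly from such predictions and observes faster learning on a four-token parity task. It does not prove a learning advantage. The two losses have the same minimizer, so the observed gain could be an effect of poorly allocated training times.

We show that there are problems for which no allocation of training times closes the gap. Under the unrestricted loss, a position produces a gradient only while its own token is ambiguous. It can use a contextual clue only once the tokens carrying that clue are legible. If its own candidate tokens are far apart in the embedding space, these two periods barely overlap. LOO training keeps the position learning after its token has become recognizable.

We also determine the reach of this obstruction. The dependence remains visible at the position that is resolved last. A bidirectional network with shared parameters can in principle learn it there. A causal network cannot, if that position precedes the token it would need to read.

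All results concern binary tokens and the noisy-gradient model of Section 2.3. Related work, including the parity-learning techniques we use, is discussed in Appendix A.

Our contributions are:

- **An exponential separation for causal networks.** LOO training learns to generate an explicit prompt-conditional family with polynomially many examples (Theorem 3.2). Unrestricted training with bounded contextual logits and Jacobians can require exponentially many, for any parameter sharing, optimizer and schedule (Theorem 3.3 and Corollary 3.4). No complexity assumption is used.
- **The dependence on embedding geometry.** For a fixed ratio $\rho$ of token separations, causal unrestricted learning of this family takes $L^{2\rho^2\pm O(1)}$ examples. The upper bound comes from an estimator that works for every data law (Theorem 3.6).
- **A polynomial gap for shared bidirectional networks.** Here unrestricted gradients can estimate any bounded statistic with variance $O(L^4)$, or $O(L^2)$ for equal separations. The factor $L^2$ is attained on the parity task (Theorem 3.7).

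## 2 Conditional paths and gradient observations

Let $Y\in\{\pm1\}^L$ be a token sequence and $C\in\{\pm1\}^n$ a prompt, which is never corrupted. Position $i$ embeds the token $a$ as $\Delta_i a$, with *separation* $\Delta_i\ge1$. Unequal separations arise from a single embedding table when different positions choose between different pairs of tokens.

Write $\sigma(v)=1/(1+e^{-v})$, let $Q$ be the standard Gaussian tail function, and set $\operatorname{sign}(0)=1$. The positive constants $K,\kappa$ may change between lines. They depend at most on the reset parameter $\gamma$ below.

### 2.1 Bridges with repeated resets

We use the conditional path of Wald (2026). Given $Y$, the coordinates evolve independently by

$$
dX_{i,t}=\frac{\Delta_iY_i-X_{i,t-}}{1-t}\,dt+dW_{i,t}+(\Delta_iY_i-X_{i,t-})\,dN_{i,t},\qquad X_{i,0}=0. \tag{1}
$$

The Poisson clocks $N_i$ have rate $\gamma/(1-t)$ for a fixed $\gamma\ge0$. The case $\gamma=0$ is pure diffusion.

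Let $\ell_{i,t}$ be the log-ratio of the densities of $X_{i,t}$ given $Y_i=1$ and given $Y_i=-1$. We abbreviate $\ell_{i,t}(X_{i,t})$ to $\ell_i$. Define

$$
b_{i,t}=\mathbb P(\operatorname{sign}X_{i,t}\ne Y_i),\qquad V_{i,t}=\prod_{j\ne i}(1-2b_{j,t}),\qquad z_t=\sqrt{\frac t{1-t}}.
$$

Thus $b_{i,t}$ measures the ambiguity of position $i$, and $V_{i,t}$ measures the legibility of its context.

**Lemma 2.1 (Local information).** *For $0<t<1$, the function $\ell_{i,t}$ is odd and positive on $(0,\infty)$. The error $b_{i,t}$ is continuous in $t$, nonincreasing in $\Delta_i$, and satisfies*

$$
(1+z_t^2)^{-\gamma}Q(\Delta_iz_t)\le b_{i,t}\le Q(\Delta_iz_t)\le\tfrac12e^{-\Delta_i^2z_t^2/2}. \tag{2}
$$

*Moreover, conditionally on either value of $Y_i$,*

$$
\mathbb E\,\sigma(-|\ell_i|)=b_{i,t},\qquad b_{i,t}\le\mathbb E\,\sigma(-Y_i\ell_i)\le2b_{i,t}. \tag{3}
$$

The proof is given in Appendix B.1.

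### 2.2 Two losses for one network

A network outputs *contextual logits* $h_i(c,x,t)$. They define a contextual prediction and its likelihood completion,

$$
\hat q_i(a)=\sigma(ah_i),\qquad \hat p_i(a)=\sigma\bigl(a(\ell_i+h_i)\bigr).
$$

We compare the losses

$$
\mathcal L_{\rm LOO}=-\frac1L\sum_i\mathbb E\log\hat q_i(Y_i),\qquad \mathcal L_{\rm full}=-\frac1L\sum_i\mathbb E\log\hat p_i(Y_i).
$$

For the LOO loss, $h_i$ must not depend on $x_i$. For the unrestricted loss $\mathcal L_{\rm full}$, it may. Both are minimized when $\hat q_i$ equals $q_{i,t}=\mathbb P(Y_i\in\cdot\mid C,X_{-i,t})$.

The *completed sampler* of Wald (2026) replaces $Y_i$ in the drift of (1) by its mean under $\hat p_i$, and draws reset tokens from $\hat q_i$. We run it in continuous time until $t_*$, defined by $z_{t_*}^2=4\log L$, and return $\hat Y=\operatorname{sign}X_{t_*}$.

### 2.3 Learning from noisy gradients

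The derivative of the loss at position $i$ with respect to $h_i$ is the residual

$$
r_i=\begin{cases}-Y_i\,\sigma(-Y_ih_i)&\text{for the LOO loss},\\ -Y_i\,\sigma\bigl(-Y_i(\ell_i+h_i)\bigr)&\text{for the unrestricted loss}.\end{cases}
$$

A *query* consists of a time $t\in(0,1)$ and measurable functions $h_i(c,x)\in\mathbb R$ and $J_i(c,x)\in\mathbb R^D$ with

$$
|h_i|\le M,\qquad \|J_i\|\le B.
$$

The dimension $D$ is arbitrary. A fresh example $(C,Y,X_t)$ is drawn, and the learner receives only

$$
G=\frac1L\sum_{i=1}^L\operatorname{clip}(r_iJ_i)+\mathcal N(0,I_D), \tag{4}
$$

where $\operatorname{clip}$ projects onto the unit ball. Each query may depend on all earlier answers and on private randomness. There is no limit on computation.

In a LOO query, $(h_i,J_i)$ does not depend on $x_i$. A query is *causal* if $(h_i,J_i)$ depends only on $c,x_1,\dots,x_i$.

For a network with parameters $\theta$, take $J_i=\nabla_\theta h_i$, multiplied by any loss weight. Averaging $m$ answers gives a minibatch gradient with added noise $m^{-1/2}$ per coordinate. The model thus includes arbitrary parameter sharing, adaptive optimizers applied to these gradients, and learned time schedules.

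**Remark 2.2 (Role of the assumptions).** The bound on $h_i$ says that the unrestricted predictor uses the shortcut. Without it, a network could cancel $\ell_i$ and train on the LOO loss. Some noise or rounding is needed in a lower bound for all architectures, because high-precision stochastic gradients can reveal entire examples (Abbe and Sandon, 2020; Abbe et al., 2021).

## 3 Learning dependence with and without the shortcut

### 3.1 Ambiguous tokens and legible context

Consider a dependence that involves every position. At $h_i=0$ and in the direction $J_i=\prod_{j\ne i}\operatorname{sign}x_j$, conditional independence and (3) give

$$
\mathbb E[r_iJ_i]=-\alpha\,V_{i,t}\,\mathbb E\prod_{j}Y_j.
$$

Here $\alpha=1/2$ for the LOO loss, whereas $\alpha\in[b_{i,t},2b_{i,t}]$ for the unrestricted loss. The LOO signal needs only legible context. The unrestricted signal also needs an ambiguous token.

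For the last position, the best compromise is described by

$$
\Lambda=\sup_t\ b_{L,t}\prod_{j<L}(1-b_{j,t}),\qquad \Lambda'=\sup_t\ b_{L,t}V_{L,t}\le\Lambda.
$$

The first quantity enters our lower bound and the second our upper bound. We evaluate them for the embedding

$$
\Delta_1=\dots=\Delta_{L-1}=1,\qquad \Delta_L=\rho\in[1,\sqrt L]. \tag{5}
$$

**Lemma 3.1 (The best noise level).** *Under (5), both $\Lambda$ and $\Lambda'$ equal $L^{-\rho^2+o(1)}$ for fixed $\rho$. If $\rho\to\infty$, then $\Lambda=L^{-\omega(1)}$. If $\rho=\sqrt L$, then $\Lambda\le e^{-\kappa L}$.*

The proof is given in Appendix B.2.

### 3.2 An exponential separation

A weak gradient matters only if it withholds something that generation needs. We therefore choose data in which the hidden signal is the only easy way to learn a hard constraint.

Let $n$ be a multiple of four and let $L=n+1$. For an unknown set $S\subseteq[n]$, put

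$$
\chi_S(c)=\prod_{k\in S}c_k,\qquad m_S(c)=\frac1n\sum_{k\in S}c_k.
$$

The prompt is uniform, and the sequence has conditional law

$$
p_S(y\mid c)=2^{-n}\,\mathbf 1\{y_L=\chi_S(c)\}\Bigl(1+\frac{m_S(c)}L\prod_{j=1}^Ly_j\Bigr). \tag{6}
$$

We call $Y_L$ the *answer* and the earlier tokens the *hints*. Together they expose $S$ through

$$
\mathbb E\Bigl[C_k\prod_{j=1}^LY_j\Bigr]=\frac{\mathbf 1\{k\in S\}}{Ln}. \tag{7}
$$

Given the prompt, any $n-1$ hints are uniform.

Our network uses one learned projection and one learned link function at each position:

$$
h_i=f_{a_i}(w_i\cdot\xi_i),\qquad \xi_i=(c,\operatorname{sign}x_1,\dots,\operatorname{sign}x_{i-1},1,\dots,1)\in\{\pm1\}^{2n}. \tag{8}
$$

The function $f_a$ linearly interpolates values $a(k)\in[-M,M]$ at the $2L$ odd integers with $|k|\le2n+1$, and is constant outside their range. This is a two-layer ReLU network whose hidden units share a weight vector. It is causal, ignores $x_i$, and satisfies $|h_i|\le M$.

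We train the two layers in turn. Each position has its own block of coordinates in $G$. Set

$$
M=2\log L,\qquad N_0=L^{12},\qquad \mu=\frac1{2L^2n\sqrt{2n}}\int_0^1V_{L,t}\,dt.
$$

> **Algorithm 1: LOO training.** Every query uses an independent uniform time.
>
> 1. Initialize $w_i=(0^n,1^n)$ and $a_i(k)=\sin(\pi k/2)$.
> 2. Average $N_0$ answers with $J_i=\nabla_{w_i}h_i/\sqrt{2n}$ to obtain $\bar G$. Set $w\leftarrow-2\bar G/\mu$. This is one gradient step with full weight decay.
> 3. Keep $w$ fixed. For $N_0$ steps, query with $J_i=\nabla_{a_i}h_i$ and replace $a$ by the coordinatewise projection of $a-L^{-6}G$ onto $[-M,M]$.
> 4. Return $w$ and the average of the values of $a$ queried in step 3.

**Theorem 3.2 (LOO training learns to generate).** *Assume (5) and let $L$ be sufficiently large. Algorithm 1 makes $2L^{12}$ causal LOO queries with $B=1$ and $M=2\log L$. For every $S$, the completed sampler of the trained network satisfies*

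$$
\mathbb E_{\rm training}\operatorname{TV}\bigl(\operatorname{Law}(C,\hat Y),\operatorname{Law}(C,Y)\bigr)\le\frac{K\log L}{\sqrt L}.
$$

The proof is given in Appendix C.1. We have not optimized the exponent $12$, which is independent of $\rho$.

**Theorem 3.3 (Lower bound for unrestricted training).** *Let the separations be arbitrary, and draw $S$ uniformly. Suppose a learner makes $N$ causal unrestricted queries to (6). It then produces $\hat Y_L$ from a fresh prompt by any randomized procedure. Then*

$$
\mathbb P\bigl(\hat Y_L=\chi_S(C)\bigr)\le\frac12+2^{-n/2}+K\left(N\left[2^{-n}+\Bigl(\frac{Be^M\Lambda}{L^2}\Bigr)^2\right]\right)^{1/3}.
$$

The proof is given in Appendices C.2 and C.3. It controls the entire law of each answer. Bounding the mean gradient would not suffice, because the residuals of all positions appear together in (4) and their joint fluctuations also carry information.

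Combining the theorem with Lemma 3.1 gives the separation.

**Corollary 3.4.** *In Theorem 3.3, assume (5) and $Be^M\le L^\beta$ for a fixed $\beta$. The generated answer is wrong with probability at least $1/2-o(1)$ in each of the following cases:*

1. *$\rho$ and $\delta>0$ are fixed, and $N\le L^{2\rho^2+4-2\beta-\delta}$;*
2. *$\rho\to\infty$, however slowly, and $N$ is polynomial in $L$;*
3. *$\rho=\sqrt L$ and $N\le e^{\kappa L}$ for a sufficiently small $\kappa>0$.*

Algorithm 1 has $\beta=2$. For every $3\le\rho\le\sqrt L$, it therefore succeeds with the LOO loss and fails when $\ell_i$ is added to the logits during training. The network, initialization and sampler are the same in both runs.

**Remark 3.5 (Bidirectional networks without sharing).** Suppose the last position has its own parameters, updated only from their own gradients. These observations are causal queries with $J_i=0$ for $i<L$. Theorem 3.3 therefore bounds what those parameters reveal about the answer, whatever the other positions can read.

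### 3.3 Recovering the signal from unrestricted gradients

The next result shows that the lower bound has the correct dependence on $\rho$. It also explains the restriction on the architecture.

**Theorem 3.6 (Converse).** *Let $(C,Y)$ have any law, and let $\psi(c,y)$ be a vector-valued function with $\|\psi\|\le1$. Two unrestricted queries with $M=B=1$, chosen without knowledge of the law, give an unbiased estimate of $\mathbb E\psi(C,Y)$. Its variance in every unit direction can be bounded as follows.*

1. *With causal queries, it is at most $KL^2/\Lambda'^2$. Under (5) with fixed $\rho$, this is $L^{2\rho^2+2+o(1)}$, and $L^{2\rho^2+9}$ queries identify $S$ in (6) with probability $1-o(1)$.*
2. *With arbitrary queries, it is at most $KL^4$ for all separations. It is at most $KL^2$ when the separations are equal.*

The proof is given in Appendix C.4.

The mean answer to any LOO query has the form $\mathbb E\psi(C,Y)$. Part 2 therefore recovers every population LOO gradient at polynomial cost. For unequal separations, the construction reads the statistic from the position with the smallest separation. That position remains polynomially ambiguous when all the others have become legible.

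### 3.4 The parity task

Finally, consider the length-$L$ version of the parity task in Wald (2026), without a prompt:

$$
p_s(y)=2^{-L}\Bigl(1+s\prod_jy_j\Bigr),\qquad s\in\{\pm1\}.
$$

**Theorem 3.7 (A quadratic gap for all architectures).** *Let $L\ge2$. A constant number of LOO queries determines $s$ with probability at least $2/3$. With arbitrary unrestricted queries, at least $\kappa L^2/(Be^M)^2$ are necessary. For equal separations and $M=B=1$, the number required is $\Theta(L^2)$.*

The proof is given in Appendix C.5. Under LOO training, every position supplies a constant signal. Under unrestricted training, the total signal is bounded by a multiple of the probability that exactly one position is decoded incorrectly.

## 4 Conclusion

In the noisy-gradient model, the local shortcut can obstruct learning in a way that no time schedule repairs. For causal networks, its cost is governed by the overlap between the period when a token is ambiguous and the period when its context is legible. Unequal token separations can make that cost exponential, while LOO training remains polynomial. With bidirectional attention and shared parameters, the signal is always available at polynomial cost, and the parity task shows that this cost can be quadratic.

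**Limitations and future work.** The exponential separation uses a constructed data family, a prompt, and a designed initialization with layerwise training. It does not apply to the shared bidirectional transformers tested by Wald (2026). Theorem 3.6 shows that suitable queries exist for that class, but does not show that a particular transformer finds them.

Our unrestricted predictor contains the local likelihood from the start. We do not analyze the initial phase in which a network acquires it. The exponents also depend on the fixed gradient noise in (4). Larger vocabularies and learned embeddings are natural next cases.

## A Extended related work

**LOO prediction and likelihood completion.** The path (1), the completed sampler and the question we study come from Wald (2026). The conflict between easy local denoising and usable context is emphasized by Pynadath et al. (2026). Laine et al. (2019) and Gulrajani and Hashimoto (2023) combine network outputs with a local likelihood. For discrete diffusion, Gourevitch et al. (2026) and Casado Noguerales et al. (2026) relate LOO and full posteriors, and Dmitriev et al. (2026) analyze LOO samplers. Zalouk et al. (2026) use LOO transformers for self-correction and lower-variance training. We are not aware of an earlier learning separation between the two losses that holds for every schedule.

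**Shortcuts and learning in diffusion models.** Pezeshki et al. (2021) describe how an easy feature suppresses cross-entropy gradients. LaBonte and Muthukumar (2026) prove shortcut prioritization in an XOR model. Our learner can additionally remove the shortcut by changing the noise level, and the lower bound must exclude this remedy. Bardone et al. (2026) and Wang (2026) study the sample cost of learning hidden structure by denoising. Huang and Mirzasoleiman (2026) study parity under masked training. Montanari and Vu (2025) obtain conditional failures from intractable denoisers. In our example a small network generates accurately, and the difficulty lies in finding its parameters.

**Parities and statistical queries.** The use of Bessel's inequality for parities goes back to Kearns (1998) and Blum et al. (1994). Related reductions connect statistical queries to locally randomized examples (Kasiviswanathan et al., 2011) and imprecise gradients (Abbe et al., 2021). Algorithm 1 follows the pattern of Daniely and Malach (2020) and Barak et al. (2022): one step finds the relevant coordinates, and a convex phase fits the output layer. Barak et al. also consider oscillating activations. Intermediate tokens are known to make parity learnable (Wies et al., 2023; Kim and Suzuki, 2025). What we add is that the local likelihood can hide such help at every noise level, with matching bounds on the cost.

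## B Local law and sampling error

### B.1 Proof of Lemma 2.1

We use the conditional state law of Wald (2026, Appendix B). Given $Y_i=a$, the state is a Gaussian mixture whose weights do not depend on $a$.

With probability $(1-t)^\gamma$ there has been no reset, and the component is $\mathcal N(t\Delta_ia,t(1-t))$. Otherwise, the last reset time $s\in(0,t)$ has density $\gamma(1-t)^\gamma(1-s)^{-\gamma-1}$. Its component is $\mathcal N(\Delta_ia,v_{s,t})$, where

$$
v_{s,t}=\frac{(t-s)(1-t)}{1-s}\le t(1-t).
$$

The two conditional densities are reflections of each other. At $x>0$, every component favors $a=1$. This proves the assertions about $\ell_{i,t}$.

The component errors are $Q(\Delta_iz_t)$ and $Q(\Delta_i/\sqrt{v_{s,t}})\le Q(\Delta_iz_t)$. Since $1-t=(1+z_t^2)^{-1}$, we obtain (2), continuity in $t$, and monotonicity in $\Delta_i$. In particular, $b_{i,t}$ tends to $1/2$ as $t\downarrow0$ and to $0$ as $t\uparrow1$.

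By reflection, the expectations in (3) do not depend on $Y_i$, so we may take $Y_i$ uniform. The posterior probability of a sign error is then $\sigma(-|\ell_i|)$. Also,

$$
\mathbb E[\sigma(-Y_i\ell_i)\mid X_{i,t}]=2\sigma(|\ell_i|)\,\sigma(-|\ell_i|).
$$

Since $1\le2\sigma(|\ell_i|)\le2$, this proves (3). ∎

### B.2 Proof of Lemma 3.1

Fix $\rho$ and $\delta\in(0,1)$. If $z_t^2\ge2(1-\delta)\log L$, then (2) gives $b_{L,t}\le L^{-(1-\delta)\rho^2}$. Otherwise, uniformly in $t$ and $j<L$,

$$
b_{j,t}\ge(1+2\log L)^{-\gamma}\,Q\bigl(\sqrt{2(1-\delta)\log L}\bigr)=L^{-1+\delta-o(1)}.
$$

In this case $\prod_{j<L}(1-b_{j,t})\le\exp(-L^{\delta-o(1)})$. As $\delta$ is arbitrary, $\Lambda\le L^{-\rho^2+o(1)}$.

At $z_t^2=2\log L$, we have $V_{L,t}\ge(1-1/L)^{L-1}\ge1/e$ and $b_{L,t}\ge L^{-\rho^2-o(1)}$. This gives the matching lower bound on $\Lambda'$.

Since $\Lambda$ is nonincreasing in $\rho$, the assertion for $\rho\to\infty$ follows. Finally, splitting at $z_t=1$ gives

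$$
\Lambda\le\max\bigl\{e^{-\rho^2/2},\ e^{-2^{-\gamma}Q(1)(L-1)}\bigr\},
$$

which proves the assertion for $\rho=\sqrt L$. ∎

### B.3 From LOO loss to generation

**Lemma B.1.** *For a LOO predictor, let $\mathcal E_i=\int_0^1\mathbb E\operatorname{KL}(q_{i,t}\Vert\hat q_i)\,dt$ be the excess loss at position $i$. Its completed sampler satisfies*

$$
\operatorname{TV}\bigl(\operatorname{Law}(C,\hat Y),\operatorname{Law}(C,Y)\bigr)\le\frac1L+(1+4\log L)\Bigl(\frac{1+\gamma}2\sum_i\Delta_i^2\mathcal E_i\Bigr)^{1/2}.
$$

*Proof.* Fix the prompt. Wald (2026, Appendix C) shows that the marginals of (1) solve the weak forward equation of the sampler with exact predictions. They are its marginals whenever the process exists and that equation has a unique probability solution.

Both conditions hold on $[0,t_*]$. In the variable $X_t/(1-t)$, the drift is bounded and measurable, the diffusion coefficient is deterministic and nondegenerate, and the jump rate is bounded. Girsanov's theorem between successive jumps gives weak existence and uniqueness in law. For two solutions of the forward equation, testing against the backward heat flow bounds their total variation distance $d(t)$ by a constant times

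$$
\int_0^t\bigl(1+(t-s)^{-1/2}\bigr)d(s)\,ds.
$$

The singular Gronwall inequality gives $d=0$.

Next, apply the chain rule for relative entropy to $(Y_i,X_{i,t})$ given the context. The true and learned joint laws use the same local channel, so

$$
\mathbb E\operatorname{KL}(p_{i,t}\Vert\hat p_i)\le\mathbb E\operatorname{KL}(q_{i,t}\Vert\hat q_i).
$$

The exact and learned samplers have the same reset clocks. By the change-of-measure formula for drifts and jump marks, the relative entropy of their path laws is at most

$$
\sum_i\int_0^{t_*}\mathbb E\left[\frac{2\Delta_i^2\bigl(p_{i,t}(1)-\hat p_i(1)\bigr)^2}{(1-t)^2}+\frac{\gamma}{1-t}\operatorname{KL}(q_{i,t}\Vert\hat q_i)\right]dt.
$$

The expectation uses the exact marginals. After averaging over prompts, Pinsker's inequality bounds this by $(1+\gamma)(1-t_*)^{-2}\sum_i\Delta_i^2\mathcal E_i$.

We have $(1-t_*)^{-1}=1+4\log L$. By (2), decoding the exact state at $t_*$ makes any error with probability at most $1/L$. A second use of Pinsker's inequality finishes the proof. ∎

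## C Proofs of the learning bounds

### C.1 Proof of Theorem 3.2

All queries in Algorithm 1 have $\|J_i\|\le1$ and $|r_i|\le1$, so clipping is inactive. Let $w^*=(2\cdot\mathbf 1_S,0^n)$.

**Claim 1.** *After step 2, $\|w_L-w^*\|_1\le1$ with probability at least $1-L^{-2}$.*

*Proof of Claim 1.* Write $s_j=\operatorname{sign}X_{j,t}$. At initialization, $v=w_L\cdot\xi_L=\sum_{j\le n}s_j$ is even. The initial link vanishes there and has slope $\cos(\pi v/2)$. This slope equals $\prod_{j\le n}s_j$ because $4$ divides $n$. Hence

$$
r_LJ_L=-\frac{Y_L\prod_{j\le n}s_j}{2\sqrt{2n}}\ \xi_L.
$$

Given $(C,Y)$, the signs are independent with means $(1-2b_{j,t})Y_j$. For a prompt coordinate of $\xi_L$, we evaluate the mean using (7). For a hint coordinate, one sign cancels from the product. The mean is then zero, because the remaining $n-1$ hints are uniform given $C$.

Thus the last block of $G$ has mean $-\mu(\mathbf 1_S,0^n)$. Its covariance has trace at most $2n+1$.

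For $t\ge t_*$, (2) gives $V_{L,t}\ge1/2$. Therefore $\mu\ge\kappa L^{-7/2}/\log L$, and

$$
\mathbb P(\|w_L-w^*\|_1>1)\le2n\,\mathbb E\|w_L-w^*\|_2^2\le\frac{8n(2n+1)}{\mu^2N_0}\le\frac{K\log^2L}{L^3}.
$$

This is at most $L^{-2}$ for large $L$.

**Claim 2.** *Given $w$, the expected LOO loss returned at each position is within $L^{-2}$ of its minimum over $a_i\in[-M,M]^{2L}$.*

*Proof of Claim 2.* The logit is linear in $a_i$, so the loss is convex. The corresponding block of $LG$ is an unbiased gradient with second moment at most $1+2L^3\le3L^3$. Step 3 is projected stochastic gradient descent with step size $\eta=L^{-7}$, on a set of squared diameter $8M^2L$.

The standard bound for the averaged iterate (Nemirovski et al., 2009) gives expected suboptimality at most

$$
\frac{8M^2L}{2\eta N_0}+\frac{3\eta L^3}2=\frac{4M^2+3/2}{L^4}\le L^{-2}.
$$

**Excess losses.** The quantity $w^*\cdot\xi_L$ equals $2|S|-4k$, where $k$ counts the negative prompt entries in $S$. Assign the value $M(-1)^k$ to both knots $2|S|-4k\pm1$. These knots are distinct for different $k$ and lie in the permitted range.

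On the event of Claim 1, this choice gives $h_L=M\chi_S(c)$ for every input. Its loss is at most $e^{-M}=L^{-2}$. Outside that event, the choice $a_L=0$ has loss $\log2$. Claim 2 therefore gives $\mathbb E\mathcal E_L\le3L^{-2}$.

At a hint position, (6) bounds the conditional mean of $Y_i$ by $1/L$ in absolute value. The choice $a_i=0$ has excess loss at most $L^{-2}$, since relative entropy is bounded by $\chi^2$ divergence. Thus $\mathbb E\mathcal E_i\le2L^{-2}$.

Since $\rho^2\le L$, we obtain $\mathbb E\sum_i\Delta_i^2\mathcal E_i\le5/L$. Lemma B.1 and Jensen's inequality complete the proof. ∎

### C.2 Information in an unrestricted gradient

Let $\mathbb P_0$ be the reference law under which $C$ and $Y$ are independent and uniform. Fix an unrestricted query and omit its time from the notation. Under $\mathbb P_0$, given $(C,X)$, the labels are independent with means $u_j=\tanh(\ell_j/2)$. By (3), $\mathbb E_0|u_j|=1-2b_j$.

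Put

$$
g_i=\frac1L\operatorname{clip}(r_iJ_i),\qquad g_{\le i}=\sum_{j\le i}g_j,\qquad g_{<i}=g_{\le i-1},\qquad g=g_{\le L},\qquad \bar g=\mathbb E_0g.
$$

Let $\varphi_a$ be the density of $\mathcal N(a,I_D)$. We regard $\Phi(a)=\varphi_a/\varphi_{\bar g}$ as an element of the complex Hilbert space $H=L^2(\varphi_{\bar g})$. The formula

$$
\Phi(a)(v)=\exp\Bigl((a-\bar g)^{\top}(v-\bar g)-\tfrac12(a-\bar g)^{\top}(a-\bar g)\Bigr)
$$

defines an entire $H$-valued function of $a\in\mathbb C^D$. Gaussian integration gives

$$
\|\Phi(a)\|_H^2=e^{\|a-\bar g\|^2}. \tag{9}
$$

Since $\|\bar g\|\le1$, Cauchy's estimate shows that $\Phi$ is Lipschitz on the complex ball of radius $7$. The Lipschitz constant is absolute and does not depend on $D$.

**Lemma C.1 (One observation).** *Suppose the data law has density $W(C,Y)$ with respect to $\mathbb P_0$. Let $f_W$ and $f_0$ be the densities of $G$ under these two laws. Then*

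$$
\chi^2(f_W\Vert f_0)\le e^{1/2}\,\bigl\|\mathbb E_0[(W-1)\Phi(g)]\bigr\|_H^2.
$$

*Proof.* We have $f_W=\varphi_{\bar g}\,\mathbb E_0[W\Phi(g)]$. Jensen's inequality and $\|g\|\le1$ give

$$
f_0\ge\varphi_{\bar g}\exp\bigl(-\tfrac12\mathbb E_0\|g-\bar g\|^2\bigr)\ge e^{-1/2}\varphi_{\bar g}.
$$

Substitute both expressions into $\int(f_W-f_0)^2/f_0$. ∎

The next lemma is the main estimate. It allows every logit and Jacobian to depend on the whole state.

**Lemma C.2 (Contribution of one position).** *Write $\Pi=\prod_{j=1}^LY_j$. For any function $m$ of the prompt with $|m|\le1$, let*

$$
T_i=\mathbb E_0\bigl[m(C)\,\Pi\,\bigl(\Phi(g_{\le i})-\Phi(g_{<i})\bigr)\bigr].
$$

*Then*

$$
\|T_i\|_H\le\frac{KBe^M}L\ b_i\prod_{j\ne i}(1-b_j).
$$

*Proof.* Condition on $(C,X,Y_i)$, which fixes $g_i$. For $j<i$, the vector $g_j$ depends only on the binary label $Y_j$. We can write $g_j=e_j+Y_jd_j$ with $\|e_j\|,\|d_j\|\le1/L$.

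For complex $y=(y_j)_{j<i}$, define

$$
F(y)=\Phi\Bigl(g_i+\sum_{j<i}(e_j+y_jd_j)\Bigr)-\Phi\Bigl(\sum_{j<i}(e_j+y_jd_j)\Bigr).
$$

If all $|y_j|\le5$, both arguments have norm at most $7$, so $\|F(y)\|_H\le K\|g_i\|$. For $A\subseteq[i-1]$, Cauchy's formula on circles of radius $4$ gives

$$
\Bigl\|\Bigl(\prod_{j\in A}\partial_j\Bigr)F(y)\Bigr\|_H\le K\|g_i\|\,4^{-|A|}\qquad\text{for }y\in[-1,1]^{i-1}.
$$

Let $D_jF$ be half the difference between the values of $F$ at $y_j=1$ and $y_j=-1$, and let $D_A=\prod_{j\in A}D_j$. Then $D_AF$ is an average of the mixed derivative over $[-1,1]^A$, so it satisfies the same bound.

For a binary label with mean $u_j$, we have $\mathbb E[(Y_j-u_j)F]=(1-u_j^2)D_jF$. Expanding $Y_j=u_j+(Y_j-u_j)$ gives the conditional identity

$$
\mathbb E\Bigl[F(Y_{<i})\prod_{j<i}Y_j\Bigr]=\sum_{A\subseteq[i-1]}\ \prod_{j\in A}(1-u_j^2)\prod_{j<i,\ j\notin A}u_j\ \mathbb E[D_AF].
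$$

Its norm is at most

$$
K\|g_i\|\prod_{j<i}\Bigl(|u_j|+\frac{1-u_j^2}4\Bigr)\le K\|g_i\|\prod_{j<i}\frac{1+|u_j|}2.
$$

Each label with $j>i$ contributes a further factor $|u_j|\le(1+|u_j|)/2$.

Finally, $\sigma(v+M)\le e^M\sigma(v)$ implies

$$
\|g_i\|\le\frac{Be^M}L\,\sigma(-Y_i\ell_i).
$$

The resulting upper bound is a product of functions of distinct pairs $(Y_j,X_j)$. These pairs are independent under $\mathbb P_0$. Taking expectations and using (3) proves the lemma. ∎

**Lemma C.3 (Adaptive queries).** *Consider a finite family of data laws. Suppose that, for every permitted query, the average of $\chi^2(f_W\Vert f_0)$ over the family is at most $\alpha$. Then the transcript of $N$ adaptive queries has average total variation distance at most $3(N\alpha)^{1/3}$ from its law under $\mathbb P_0$.*

*Proof.* Include the learner's private randomness in the transcript, and fix one data law. Let $R_k$ be the likelihood ratio after $k$ answers. Let $v_k$ be the $\chi^2$ divergence for query $k$, which is determined before its answer. Under $\mathbb P_0$, the process $R_k$ is a martingale and

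$$
\mathbb E_0[R_k^2\mid\text{past}]=R_{k-1}^2(1+v_k).
$$

For $0<\eta\le1$, let $\tau$ be the largest $k\le N$ with $\sum_{j\le k}v_j\le\eta$. This is a stopping time because $v_k$ is predictable. The process $R_k^2\exp(-\sum_{j\le k}v_j)$ is a supermartingale. Hence $\mathbb E_0R_\tau^2\le e^\eta$, while $\mathbb E_0R_\tau=1$.

The total variation distance is therefore

$$
\mathbb E_0(1-R_N)_+\le\mathbb P_0(\tau<N)+\mathbb E_0|1-R_\tau|\le\frac{\mathbb E_0\sum_kv_k}{\eta}+\sqrt{2\eta}.
$$

Under $\mathbb P_0$, the queries do not depend on the member of the family. Averaging thus bounds the first term by $N\alpha/\eta$. Take $\eta=(N\alpha)^{2/3}$ if $N\alpha\le1$. Otherwise the claim is trivial. ∎

### C.3 Proof of Theorem 3.3

The density of (6) with respect to $\mathbb P_0$ is $W_S=(1+Y_L\chi_S)(1+m_S\Pi/L)$. Expanding,

$$
W_S-1=Y_L\chi_S+\frac{Y_L\Pi}{Ln}\sum_{k\in S}\chi_{S\setminus\{k\}}+\frac{m_S\Pi}L. \tag{10}
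$$

We bound the three contributions to Lemma C.1.

**First term.** The functions $Y_L\chi_S$ are orthonormal under $\mathbb P_0$. Bessel's inequality for $H$-valued functions and (9) give

$$
\sum_S\bigl\|\mathbb E_0[Y_L\chi_S\Phi(g)]\bigr\|_H^2\le\mathbb E_0\|\Phi(g)\|_H^2\le e^4.
$$

**Second term.** Put $U_A=\mathbb E_0[Y_L\Pi\,\chi_A\Phi(g)]$. The same argument gives $\sum_A\|U_A\|_H^2\le e^4$. By Cauchy–Schwarz,

$$
\sum_S\Bigl\|\frac1n\sum_{k\in S}U_{S\setminus\{k\}}\Bigr\|_H^2\le\frac1n\sum_S\sum_{k\in S}\|U_{S\setminus\{k\}}\|_H^2\le e^4.
$$

The last step uses that each set $A$ occurs at most $n$ times.

**Third term.** This is the only place where we use causality. The vector $g_{<L}$ is a function of $(C,X_{-L},Y_{-L})$. Under $\mathbb P_0$, these variables are independent of $Y_L$, so

$$
\mathbb E_0[m_S\Pi\,\Phi(g_{<L})]=0.
$$

Lemma C.2 at $i=L$ now gives, for every $S$,

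$$
\Bigl\|\mathbb E_0\Bigl[\frac{m_S\Pi}L\,\Phi(g)\Bigr]\Bigr\|_H\le\frac{KBe^M\Lambda}{L^2}.
$$

By (10) and Lemma C.1, every causal query therefore satisfies

$$
2^{-n}\sum_S\chi^2(f_{W_S}\Vert f_0)\le K\left[2^{-n}+\Bigl(\frac{Be^M\Lambda}{L^2}\Bigr)^2\right].
$$

Lemma C.3 bounds the effect of replacing the training data by $\mathbb P_0$.

After this replacement, $\zeta(c)=\mathbb E[\hat Y_L\mid C=c]$ does not depend on $S$ and satisfies $|\zeta|\le1$. By Cauchy–Schwarz and Parseval's identity, the average success probability is

$$
\frac12+2^{-n-1}\sum_S\mathbb E[\zeta(C)\chi_S(C)]\le\frac12+2^{-n/2}.
$$

Adding the total variation bound proves the theorem. ∎

### C.4 Proof of Theorem 3.6

Fix a position $i$ and a time $t$. Write

$$
\psi(c,y)=\psi_0(c,y_{-i})+y_i\psi_1(c,y_{-i}),\qquad \|\psi_0\|,\|\psi_1\|\le1.
$$

Extend both functions multilinearly in $y_{-i}$. If all $|v_j|\ge1$, the interpolation formula gives

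$$
\|\psi_k(c,v)\|\le\prod_{j\ne i}\frac{|1+v_j|+|1-v_j|}2=\prod_{j\ne i}|v_j|.
$$

We apply the usual inverse of the bit-flip channel. With $s_j=\operatorname{sign}x_j$, define

$$
\tilde\psi_k(c,x_{-i})=V_i\,\psi_k\Bigl(c,\Bigl(\frac{s_j}{1-2b_j}\Bigr)_{j\ne i}\Bigr).
$$

Then $\|\tilde\psi_k\|\le1$. Multilinearity and conditional independence give $\mathbb E[\tilde\psi_k\mid C,Y]=V_i\psi_k(C,Y_{-i})$.

We use two queries, with $J_j=0$ for $j\ne i$. Clipping is inactive in both.

**Query 1.** Take $h_i=0$ and $J_i=\tilde\psi_1$. By (3), $\mathbb E[r_i\mid Y_i]=-\alpha_1Y_i$ for a known constant $\alpha_1\ge b_i$. Hence

$$
\mathbb EG^{(1)}=-\frac{\alpha_1V_i}L\,\mathbb E[Y_i\psi_1].
$$

**Query 0.** Take $h_i=s_i$ and $J_i=s_i\tilde\psi_0$. Then $r_is_i=\sigma(|\ell_i|+1)-\mathbf 1\{Y_i=s_i\}$. Given either value of $Y_i$, its mean is

$$
\alpha_0=\mathbb E\bigl[\sigma(-|\ell_i|)-\sigma(-|\ell_i|-1)\bigr]\ge\frac{e-1}{e+1}\,b_i.
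$$

Here we used (3) and $\sigma(-v-1)\le2\sigma(-v)/(1+e)$ for $v\ge0$. Thus

$$
\mathbb EG^{(0)}=\frac{\alpha_0V_i}L\,\mathbb E\psi_0.
$$

It follows that

$$
\frac L{V_i}\left(\frac{G^{(0)}}{\alpha_0}-\frac{G^{(1)}}{\alpha_1}\right) \tag{11}
$$

is unbiased for $\mathbb E\psi$. Each answer has variance at most $2$ in a unit direction. The variance of (11) is therefore at most $KL^2/(b_iV_i)^2$.

**Part 1.** For $i=L$, both queries are causal. Choose $t$ with $b_{L,t}V_{L,t}\ge\Lambda'/2$, and use Lemma 3.1 for the embedding (5).

To identify $S$, take $\psi(c,y)=n^{-1/2}c\prod_jy_j$. By (7), coordinate $k$ of its mean is $\mathbf 1\{k\in S\}/(Ln^{3/2})$. Average independent copies of (11) and threshold each coordinate at $1/(2Ln^{3/2})$. With $N$ queries, Chebyshev's inequality and a union bound give failure probability at most $L^{2\rho^2+8+o(1)}/N$.

**Part 2.** Choose $i$ with the smallest separation, and choose $t$ with $b_{i,t}=1/(4L)$. Such a time exists by continuity. Lemma 2.1 gives $b_{j,t}\le b_{i,t}$ for every $j$, so $V_{i,t}\ge1/2$. The variance is at most $KL^4$.

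If all separations are equal, apply each query at every position simultaneously, using that position's decomposition of $\psi$ and the same $D$ coordinates. The constants $\alpha_0,\alpha_1,V_i$ are common to all positions. Formula (11) without its leading factor $L$ is then unbiased, with variance at most $KL^2$. ∎

### C.5 Proof of Theorem 3.7

For LOO training, take $t=t_*$, $h_i=0$ and the scalar $J_i=\prod_{j\ne i}\operatorname{sign}x_j$. Then

$$
\mathbb EG=-\frac s{2L}\sum_iV_{i,t_*}.
$$

This mean has magnitude at least $1/4$, and the variance is at most $2$. A constant number of answers determines $s$ with probability at least $2/3$.

For any unrestricted query, apply Lemma C.2 with $m=1$. Since $\mathbb E_0\Pi=0$, telescoping gives

$$
\bigl\|\mathbb E_0[\Pi\,\Phi(g)]\bigr\|_H\le\sum_i\|T_i\|_H\le\frac{KBe^M}L\sum_ib_i\prod_{j\ne i}(1-b_j)\le\frac{KBe^M}L.
$$

The last sum is the probability of exactly one decoding error, so it is at most one.

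The data density is $W=1+s\Pi$. By Lemmas C.1 and C.3, the success probability for uniform $s$ is at most

$$
\frac12+K\left(\frac{NB^2e^{2M}}{L^2}\right)^{1/3}.
$$

This proves the lower bound. For equal separations, Theorem 3.6 with $\psi(y)=\prod_jy_j$ gives the matching upper bound. ∎
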